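\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{On the Capacity of DNA Labeling with a Single Label:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DNA labeling reports the positions at which a chosen pattern, called a label, occurs in a sequence. The labeling capacity measures how fast the number of possible reports grows with the sequence length. Wu, Cao, Liu, and Bai recently found this capacity for every single label over every finite alphabet with at least two symbols, by computing the zero-error capacity of a star graph.

This paper gives a short, self-contained proof of their theorem in the same generality. One lemma determines the possible distances between consecutive occurrences of the label, and its main step is a count of symbols in one window. The distances can be chosen independently, so the capacity is read off from a geometric series. The argument also gives the exact number of outputs and a largest zero-error code at every length. We then reprove the minimum and maximum capacities for single labels of a given length, with all cases of equality.
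\end{abstract}

\begin{IEEEkeywords}
DNA labeling, zero-error capacity, star graph, periods of words.
\end{IEEEkeywords}

\section{Introduction}
In techniques such as optical mapping, a DNA molecule is observed through markers that bind to a short pattern. The observer learns where the pattern occurs and nothing else. Hanania \emph{et al.}~\cite{hanania} introduced the labeling capacity to measure the information in such an observation. In their model with one label, the output has a $1$ wherever a copy of the label starts and a $0$ elsewhere. For instance, the label $\mathrm{ATA}$ turns $\mathrm{CATATAGATA}$ into $0101000100$. The ways in which a label overlaps itself restrict the spacing of the $1$'s.

Hanania \emph{et al.} computed the capacity for several families of labels and found its minimum for each label length. Wu, Cao, Liu, and Bai~\cite{wu} viewed labeling as a channel with memory and studied its zero-error capacity in the sense of Shannon~\cite{shannon}. They obtained a formula for every single label~\cite[Theorem~1]{wu} and deduced the maximum for each label length~\cite[Theorem~2]{wu}. Theirs is the only proof of the general formula known to us. It is prepared by eleven lemmas and two corollaries. Most of these analyze the chain of self-overlaps of the label, in order to show that a certain set of blocks is suffix-free. Two codewords are then distinguished at the last block where their factorizations differ, and a separate recursion gives the converse.

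Overlapping occurrences have also been studied in combinatorics and statistics of words. The basic tool is the theorem of Fine and Wilf~\cite{finewilf}. The distances between consecutive \emph{overlapping} occurrences are known as principal periods~\cite{schbath,reinert}. To obtain the capacity one must also realize every distance larger than the label length without creating an unwanted occurrence, even over a binary alphabet.

In this paper, we prove the formula of~\cite{wu} for every single label over any finite alphabet with at least two symbols, by listing the outputs. We keep the blocks of~\cite{wu}, including their padding symbol, but prove a different property of them: a block followed by the label contains exactly two occurrences of the label (Lemma~\ref{lm:gap}). This takes a few lines, and it tells us the output of any concatenation of blocks. The analysis of the overlap chain, suffix-freeness, and the comparison of codewords are then unnecessary, and achievability and the converse come from one identity. The use of distances for the converse and the device of counting symbols in a period both appear in~\cite{wu}. No result of the papers above is assumed.

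\section{Definitions and Preliminaries}
Fix a finite alphabet $\mathcal{X}$ with $|\mathcal{X}|\ge2$ and a \emph{label} $\al=\alpha_0\cdots\alpha_{m-1}\in\mathcal{X}^m$ with $m\ge1$. Positions are numbered from $0$, and logarithms are binary. A sequence $\bm{x}$ has length $\ell(\bm{x})$ and \emph{windows} $\bm{x}_{[i;l]}\triangleq x_i\cdots x_{i+l-1}$. Concatenation is written by juxtaposition, $\bm{\varepsilon}$ is the empty sequence, and $\bm{u}^\infty\triangleq\bm{u}\bm{u}\cdots$. The label \emph{occurs} in $\bm{x}$ at $i$ if $\bm{x}_{[i;m]}=\al$. Table~\ref{tab} lists the lemmas.

\begin{table}[!t]
\centering
\caption{The lemmas and their roles.}\label{tab}
\begin{tabular}{|c|l|}
\hline
Result & Role\\ \hline
Lemma~\ref{lm:equal} & Identifies the labeling capacity with the zero-error capacity.\\ \hline
Lemma~\ref{lm:period} & Shows that short periods are multiples of the least period.\\ \hline
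Lemma~\ref{lm:phi} & Translates the notation of~\cite{wu} into periods.\\ \hline
Lemma~\ref{lm:gap} & Determines the distances between consecutive occurrences.\\ \hline
\end{tabular}
\end{table}

\subsection{DNA Labeling}
\begin{defn}[\cite{hanania}]
The \emph{output} $\mathrm{L}_{\al}(\bm{x})\in\{0,1\}^n$ of $\bm{x}\in\mathcal{X}^n$ has a $1$ at position $i$ exactly when $\al$ occurs in $\bm{x}$ at $i$. With $\F_n\triangleq\{\mathrm{L}_{\al}(\bm{x})\mid\bm{x}\in\mathcal{X}^n\}$, the \emph{labeling capacity} is
\[
C_{\mathrm{L}}(\al)\triangleq\limsup_{n\to\infty}\frac{\log|\F_n|}{n}.
\]
\end{defn}

\subsection{Zero-Error Capacity}
\begin{defn}[\cite{wu}]
Let $G(\al)$ be the star graph on $\mathcal{X}^m$ with center $\al$. Two sequences in $\mathcal{X}^n$ are \emph{distinguishable} if, at some position, their windows of length $m$ are adjacent in $G(\al)$. This says precisely that their outputs differ. A \emph{code} is a set of pairwise distinguishable sequences. If $M_n$ is the largest size of a code in $\mathcal{X}^n$, the \emph{zero-error capacity} of $G(\al)$ is $C_0(\al)\triangleq\lim_{n\to\infty}\frac1n\log M_n$.
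\end{defn}

\begin{lemma}[cf.\ Lemma~3 in~\cite{wu}]\label{lm:equal}
We have $M_n=|\F_n|$ and $C_0(\al)=C_{\mathrm{L}}(\al)$.
\end{lemma}
\begin{IEEEproof}
A largest code consists of one input for each output. Concatenating two codes gives a code, so $\log M_n$ is superadditive and the limit exists by Fekete's lemma.
\end{IEEEproof}

\subsection{Periods of Labels}
\begin{defn}
An integer $d\ge1$ is a \emph{period} of $\bm{x}$ if $x_j=x_{j+d}$ whenever both symbols exist. In particular, every $d\ge m$ is a period of $\al$. A \emph{border} of $\bm{x}$ is a shorter sequence, possibly empty, that is both a prefix and a suffix of $\bm{x}$. Let $p$ be the least period of $\al$ and let $P\triangleq\al_{[0;p]}$, so that $\al$ is a prefix of $P^\infty$.
\end{defn}

For $1\le d\le\ell(\bm{x})$, having period $d$ is the same as having a border of length $\ell(\bm{x})-d$. We use two further immediate facts.
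\begin{itemize}
\item[(A)] The distance between two occurrences of $\al$ in a sequence is a period of $\al$, because the two copies agree where they overlap.
\item[(B)] Every window of length $\ell(\bm{u})$ in $\bm{u}^\infty$ contains each symbol as often as $\bm{u}$ does, because it is a cyclic shift of $\bm{u}$.
\end{itemize}

The next lemma is a special case of the theorem of Fine and Wilf~\cite{finewilf}.

\begin{lemma}\label{lm:period}
Every period $d\le m-p+1$ of $\al$ is a multiple of $p$.
\end{lemma}
\begin{IEEEproof}
Let $\bm{z}=P^\infty$. The windows $\bm{z}_{[0;p-1]}$ and $\bm{z}_{[d;p-1]}$ lie in the prefix $\al$, so they are equal. By (B), the symbols following them are equal too, that is, $\bm{z}_{[d;p]}=P$. Thus $\bm{z}$ is unchanged by a shift of $d$ positions, and hence by a shift of $d\bmod p$ positions. Minimality of $p$ gives $d\bmod p=0$.
\end{IEEEproof}

\section{The Labeling Capacity of a Single Label}
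We first define the set that will turn out to consist of all distances between consecutive occurrences.

\begin{defn}
Let
\[
\D\triangleq\{p\}\cup\{d\le m\mid d\text{ is a period of }\al,\ p\nmid d\}\cup\{m+1,m+2,\dots\},
\]
and let $g(x)\triangleq\sum_{d\in\D}x^d$ for $0<x<1$.
\end{defn}

The formula in~\cite{wu} is written with the following notation, which we need only in order to state the theorems in their original form.

\begin{defn}[Definitions~7--9 in~\cite{wu}]
Write $\al=P^w\bm{\theta}$ with $w=\lfloor m/p\rfloor$. For nonempty $\bm{x}$ with least period $q$, let $S(\bm{x})$ be $\bm{x}$ with its first $q$ symbols deleted, and let $S(\bm{\varepsilon})=\bm{\varepsilon}$. Put
\[
\Theta\triangleq\{S^k(P\bm{\theta})\mid k\ge1\},\qquad
\Phi\triangleq\{\al_{[0;m-\ell(\bm{\varphi})]}\mid\bm{\varphi}\in\Theta\setminus\{\bm{\theta}\}\}.
\]
\end{defn}

\begin{lemma}\label{lm:phi}
The set $\Phi$ consists of the prefixes $\al_{[0;d]}$ for which $d\le m$ is a period of $\al$ and $p\nmid d$.
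\end{lemma}
\begin{IEEEproof}
The longest border of a nonempty $\bm{x}$ is $S(\bm{x})$, and the others are the borders of $S(\bm{x})$. So $\Theta$ is the set of borders of $P\bm{\theta}$. Since $P\bm{\theta}$ is a prefix and a suffix of $\al$, these are the borders of $\al$ shorter than $P\bm{\theta}$. They correspond to the periods $d$ with $(w-1)p<d\le m$. The only multiple of $p$ in this range is $wp$, which corresponds to $\bm{\theta}$. The periods $d\le(w-1)p$ are all multiples of $p$ by Lemma~\ref{lm:period}.
\end{IEEEproof}

\begin{example}
The periods of $\al=001000100$ up to $m=9$ are $4,7,8,9$. Hence $\D=\{4,7,9,10,11,\dots\}$, and $\Phi$ consists of the prefixes of lengths $7$ and $9$.
\end{example}

\begin{theorem}[Theorem~1 in~\cite{wu}]\label{th:cap}
For every label $\al$ over a finite alphabet with at least two symbols, $C_0(\al)=C_{\mathrm{L}}(\al)=-\log\mu$, where $\mu$ is the unique positive solution of
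\begin{equation}\label{eq:char}
x^{p}+\sum_{\bm{\phi}\in\Phi}x^{\ell(\bm{\phi})}+\frac{x^{m+1}}{1-x}=1.
\end{equation}
\end{theorem}

Fix a symbol $s\ne\alpha_{p-1}$. For $d\in\D$, let the \emph{block} $\bm{b}_d$ be the prefix of length $d$ of $\al s^\infty$. These blocks form the set called $\mathcal{B}$ in~\cite{wu}.

\begin{lemma}[Distances between consecutive occurrences]\label{lm:gap}
\mbox{}
\begin{itemize}
\item[(1)] In any sequence, the distance between two consecutive occurrences of $\al$ belongs to $\D$.
\item[(2)] For each $d\in\D$, the label occurs in $\bm{b}_d\al$ at $0$, at $d$, and nowhere else.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(1) By (A), the distance $d$ is a period, so we need only consider $d\le m$ with $p\mid d$. The two copies then spell $P^{d/p}\al$. This is a prefix of $P^\infty$, so $\al$ occurs in it at $p$. The copies are consecutive, and therefore $d=p$.

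(2) Since $d$ is a period, $\al$ is a prefix of $\bm{b}_d^\infty$, and hence so is $\bm{x}\triangleq\bm{b}_d\al$. Thus $\al$ occurs in $\bm{x}$ at $0$ and at $d$. Suppose that it also occurs at $i$, where $0<i<d$. By (A), both $i$ and $d-i$ are periods of $\al$, so both are at least $p$.

If $d\le m$, then both are at most $m-p$, so both are multiples of $p$ by Lemma~\ref{lm:period}. Then $p\mid d$ and $2p\le d\le m$, contrary to $d\in\D$.

If $d>m$, then $\bm{x}=\al s^{d-m}\al$. The position $i+p-1$ is less than $d$ and holds the symbol $\alpha_{p-1}\ne s$, so it lies in the first copy of $\al$. That copy has period $p$, whence
\[
x_{i-1}=x_{i+p-1}\ne s.
\]
The window of length $d$ at position $i-1$ of $\bm{b}_d^\infty$ begins with $x_{i-1}\al$. It therefore has more symbols different from $s$ than $\bm{b}_d=\al s^{d-m}$ has, contrary to (B).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cap}]
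A nonzero output is described uniquely by a tuple $(i;d_1,\dots,d_k;j)$ with $i,j,k\ge0$. Here $i$ is the position of the first occurrence, the $d_r$ are the successive distances between occurrences, and $j$ is the number of symbols after the end of the last occurrence. The length of the output is $i+d_1+\dots+d_k+m+j$. By Lemma~\ref{lm:gap}(1), every $d_r$ lies in $\D$.

Conversely, fix symbols $a\ne\alpha_0$ and $c\ne\alpha_{m-1}$. Given any tuple with all $d_r\in\D$, take the input
\begin{equation}\label{eq:code}
a^i\,\bm{b}_{d_1}\cdots\bm{b}_{d_k}\,\al\,c^j .
\end{equation}
Each $\bm{b}_d\al$ begins with $\al$. Working from right to left, we see that every block in~\eqref{eq:code} is followed immediately by a copy of $\al$. By Lemma~\ref{lm:gap}(2), exactly one occurrence starts in each block, namely at its first symbol. No occurrence starts in $a^i$ or ends in $c^j$, so the only other one is the displayed $\al$. Hence the output of~\eqref{eq:code} has the given tuple.

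The zero output of length $n$ comes from $a^n$. Summing over all outputs gives, for $0<x<1$,
\begin{equation}\label{eq:gf}
\sum_{n\ge0}|\F_n|x^n=\frac{1}{1-x}+\frac{x^m}{(1-x)^2}\sum_{k\ge0}g(x)^k .
\end{equation}
On $(0,1)$, the function $g$ increases continuously and strictly from $0$ to $\infty$, so $g(\mu)=1$ for exactly one $\mu\in(0,1)$. The right side of~\eqref{eq:gf} is finite exactly when $x<\mu$. The radius of convergence is therefore $\mu$, that is, $\limsup_n|\F_n|^{1/n}=1/\mu$. By Lemma~\ref{lm:equal}, both capacities equal $-\log\mu$.

Finally, by Lemma~\ref{lm:phi}, the left side of~\eqref{eq:char} equals $g(x)$ on $(0,1)$. For $x>1$ it is at most $\sum_{d=1}^m x^d+x^{m+1}/(1-x)=x/(1-x)<0$. So \eqref{eq:char} has no positive solution other than $\mu$.
\end{IEEEproof}

\begin{remark}
The sequences~\eqref{eq:code} of length $n$, together with $a^n$, produce each output exactly once. They form a largest code for $G(\al)$ at every length $n$, and \eqref{eq:gf} gives its size.
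\end{remark}

We close with the extreme capacities for a given label length. The lower bound and its equality case are due to~\cite{hanania}, and the upper bound and its equality cases to~\cite{wu}. The estimate~\eqref{eq:upper} below is the one used in~\cite{wu}, but here it follows directly from Lemma~\ref{lm:period}.

\begin{theorem}[Theorem~2 in~\cite{wu}]
Let $\al$ be a label of length $m$ over a finite alphabet with at least two symbols. Let $\beta,\gamma\in(0,1)$ satisfy $\beta+\beta^m=1$ and $\gamma+\gamma^{(m+1)/2}=1$. Then
\[
-\log\beta\le C_0(\al)\le-\log\gamma .
\]
Equality holds on the left exactly when $p=m$. It holds on the right exactly when (a) $p=1$, or (b) $m=2p-1$ and $\bm{\theta}$ is a nonempty run of one symbol.
\end{theorem}
\begin{IEEEproof}
Since $g$ is strictly increasing and $g(\mu)=1$, we must show that $g(\beta)\ge1\ge g(\gamma)$ and find the cases of equality. First,
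\[
g(\beta)\ge\beta^p+\frac{\beta^{m+1}}{1-\beta}=\beta^p+\beta\ge\beta^m+\beta=1 .
\]
Equality requires $p=m$. In that case $\D=\{m,m+1,\dots\}$, and equality holds.

Next put $y=\gamma^p\le\gamma$. If $y<1-\gamma$, then $g(\gamma)\le y/(1-\gamma)<1$. So assume $y\ge1-\gamma$, that is, $p\le(m+1)/2$. By Lemma~\ref{lm:period}, each element of $\D$ other than $p$ is at least $m-p+2$. Using $\gamma^{m+1}=(1-\gamma)^2$, we get
\begin{equation}\label{eq:upper}
g(\gamma)\le y+\frac{\gamma^{m-p+2}}{1-\gamma}
=y+\frac{\gamma(1-\gamma)}{y}
=1-\frac{(\gamma-y)\bigl(y-(1-\gamma)\bigr)}{y}\le1 .
\end{equation}
The last inequality is tight exactly when $p=1$ or $m=2p-1$. The first is tight exactly when $\D$ contains every integer $d\ge m-p+2$, which is always so if $p=1$. If $m=2p-1$ with $p\ge2$, this condition says that $p+1,\dots,m$ are periods, that is, $\al$ has borders of all lengths $0,\dots,p-2$. Here $\bm{\theta}$ is the border of $\al$ of length $p-1$. So the condition holds exactly when $\bm{\theta}$ has borders of all these lengths, which means that it is a run of one symbol.
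\end{IEEEproof}

\section{Conclusion}
For a single label over a finite alphabet with at least two symbols, a subset of $\{0,\dots,n-m\}$ is the set of occurrences in some input of length $n$ exactly when its consecutive differences lie in $\D$. The capacity formula of~\cite{wu}, optimal codes at every length, and the extreme capacities all follow from this description. The proof does not cover several labels, since the padding symbol chosen for one label may create an occurrence of another.

\end{document}
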